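\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\copt}{c_{opt}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Learning-Augmented Online Sorting and TSP\\ Under Many Metrics at Once}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In online sorting and online metric TSP, $n$ elements arrive one at a time and must be placed for good in an array of $n$ cells so that adjacent elements are close. When the elements come with distinct predicted cells, Bercea \textit{et al.} \cite{bercea} determined the trade-off between consistency and robustness, and Olson \cite{olson} attained it without knowing the optimal cost. Both assume that the algorithm knows the metric by which it will be judged. We give the algorithm only a list of $K$ candidate metrics, and we charge every array, including the optimal and the predicted one, its largest cost among them. For $2\le K\le 2^n$ we solve this problem up to constant factors. Without predictions, the optimal competitive ratio is $\Theta(\sqrt{n\log K})$. At consistency $O(\alpha)$, where $1\le\alpha\le n$, the optimal robustness is $\Theta(n/\alpha+\sqrt{n\log K})$. If consistency must hold in each metric separately, it is $\Theta(n\min\{1,\sqrt{(\log K)/\alpha}\})$. Our algorithms are deterministic and do not know the optimal cost, and our lower bounds allow randomization. As an application, keys from $\{1,\dots,U\}$ can be placed online so that one array is $O(\sqrt{n\log U})$-competitive under every monotone rescaling of the keys, which is optimal for $n\le U\le 2^n$.
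\end{abstract}

\section{Introduction}
\label{sec:intro}

Online sorting was introduced by Aamand \textit{et al.} \cite{aamand} as a source of lower bounds for packing convex polygons. Numbers $X=x_1,\dots,x_n$ are revealed one at a time, and each must be written into an empty cell of an array $A$ of length $n$, where it then stays. The cost is $\sum_{j=1}^{n-1}|A[j]-A[j+1]|$, which sorted order minimizes. Replacing the absolute difference by an arbitrary metric gives online metric TSP \cite{abrahamsen}.

Sorted order has a property that this cost does not capture. It is optimal whether we measure the keys on a linear scale, on a logarithmic scale, or by rank. The worst-case guarantees for online sorting refer to one scale, fixed in advance. We ask whether an online algorithm has to know which notion of distance will be used to judge its array.

We model this with $K$ metrics $d_1,\dots,d_K$ on the same elements. Throughout, a metric may put distinct elements at distance zero. When $x_t$ arrives, the algorithm learns its $K$ distances to every earlier element. We set
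\[
c_k(A)=\sum_{j=1}^{n-1}d_k(A[j],A[j+1]),\qquad c(A)=\max_{1\le k\le K}c_k(A),\qquad \copt=\min_A c(A).
\]
The case $K=1$ is online metric TSP. For sorting keys from $[U]=\{1,\dots,U\}$ on an unknown scale, the relevant metrics are the $U-1$ \emph{threshold metrics}, in which two keys are at distance $1$ if a given threshold separates them and at distance $0$ otherwise. As this example shows, $K$ can be much larger than $n$.

\subsection{Related Work}
\label{subsec:related}

An algorithm is \emph{$r$-competitive} if $c(A)\le r\cdot\copt$ on every input. For randomized algorithms, all guarantees refer to the expected cost on a fixed input. For one metric the optimal ratio is $\Theta(\sqrt n)$. This was proved for the line by Aamand \textit{et al.} \cite{aamand} and Abrahamsen \textit{et al.} \cite{abrahamsen}, and for general metrics by Bertram \cite{bertram}. Running Bertram's algorithm on $d_1+\dots+d_K$ gives ratio $O(K\sqrt n)$ for our problem, which is no better than the trivial ratio $n$ once $K\ge\sqrt n$. For one metric, polylogarithmic ratios are possible with a constant fraction of spare cells \cite{aamand2,azar} or with a random arrival order \cite{fan,hermansen}. The random-order sorting algorithm of Fan and Kang \cite{fan} uses only comparisons, so it does not depend on the scale. We consider exactly $n$ cells and an adversarial order.

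Bercea \textit{et al.} \cite{bercea} let each $x_t$ arrive with a predicted cell $\hat i_t$, where $\hat i_1,\dots,\hat i_n$ is a permutation of $[n]$. We use the same model. Let $\hat A$ be the array that the predictions describe, and let $\hat c=c(\hat A)$. An algorithm is \emph{$\alpha$-consistent} if $c(A)\le\alpha\hat c$ on every input, and \emph{$r$-robust} if it is $r$-competitive whatever the predictions are. For one metric and $\sqrt n\le r\le n$, they obtain consistency $O(n/r)$ with robustness $O(r)$ when $\copt$ is known, and they show that this is optimal. Olson \cite{olson} removed the need to know $\copt$. That algorithm cuts the array into blocks of width $(n/r)^2$, sends each element to the block containing its prediction, and runs a prediction-free algorithm inside each block. Its routing step never evaluates a distance, and this is what suggested our question.

Offline, minimizing the largest of several costs is a standard model of robust optimization \cite{aissi}. When each $d_k$ records whether a given set separates two elements, $c(A)$ is the crossing number of a spanning path. Welzl \cite{welzl} and Chazelle and Welzl \cite{chazelle} constructed paths of low crossing number for range searching, and Har-Peled \cite{harpeled} studied offline approximation of the minimum crossing number.

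\subsection{Contributions}
\label{subsec:contributions}

Let $n\ge2$ and $L=\lceil\log_2(2K)\rceil$. Logarithms are in base $2$ and all hidden constants are absolute. None of our algorithms is given $\copt$ or $\hat c$. Our main result determines the whole trade-off for every number of metrics.

\begin{theorem}
\label{thm:main}
Let $K\ge1$ and $1\le\alpha\le n$. There is a deterministic $O(\alpha)$-consistent algorithm with robustness
\[
O\Bigl(\min\Bigl\{n,\ \frac n\alpha+\sqrt{nL}\Bigr\}\Bigr).
\]
Every $\alpha$-consistent algorithm, even a randomized one, has robustness at least a constant times this minimum. Without predictions, the optimal competitive ratio is $\Theta(\min\{n,\sqrt{nL}\})$.
\end{theorem}

For $K=1$ this gives the bounds of \cite{bertram,bercea,olson}. In general, the single-metric guarantee of $O(n/r)$-consistency and $O(r)$-robustness remains available for as many as $2^{r^2/n}$ metrics. Predictions also become more useful as $K$ grows. With one metric, an algorithm with optimal robustness gains at most a constant factor in consistency from them. For $L\le n$, robustness $O(\sqrt{nL})$ is compatible with consistency $O(\sqrt{n/L})$, a gain of a factor $L$.

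With several metrics there is a second natural notion of consistency. We call an algorithm \emph{strongly $\alpha$-consistent} if $c_k(A)\le\alpha\cdot c_k(\hat A)$ for every $k$ and every input. The two notions agree for $K=1$, but their trade-offs differ polynomially already for $K=2$.

\begin{theorem}
\label{thm:strong}
Let $K\ge2$ and $1\le\alpha\le n$. There is a deterministic strongly $2\alpha$-consistent algorithm with robustness $O(n\min\{1,\sqrt{L/\alpha}\})$. Every strongly $\alpha$-consistent algorithm, even a randomized one, has robustness $\Omega(n\min\{1,\sqrt{L/\alpha}\})$.
\end{theorem}

The algorithm here is Olson's block scheme with our prediction-free algorithm inside. The lower bound also explains the width of Olson's blocks. Even in ordinary online sorting, an algorithm that keeps elements within average distance $D$ of their predicted cells has robustness $\Omega(n/\sqrt{D+1})$ (Corollary~\ref{cor:displacement}).

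Finally, we return to sorting. A \emph{scale} is a nondecreasing function $f:[U]\to\mathbb R$, and the cost of an array under $f$ is its cost in the single metric $|f(x)-f(y)|$.

\begin{theorem}
\label{thm:sorting}
Suppose that the keys lie in $[U]$ for a known $U\ge2$.
\begin{enumerate}[label=(\alph*),nosep]
\item A deterministic algorithm without predictions produces an array that is $O(\sqrt{n\log U})$-competitive under all scales simultaneously.
\item If $U\ge n$, then for every randomized algorithm that is not told the scale, some input and scale force expected ratio $\Omega(\min\{n,\sqrt{n\log U}\})$.
\item For $\sqrt{n\log U}\le r\le n$, a deterministic algorithm with predictions is $O(\frac nr\log U)$-consistent and $O(r)$-robust under all scales simultaneously.
\end{enumerate}
\end{theorem}

In (a) and (c) the scale may be chosen after the array is complete. It may, for example, map each key to its rank in the input. We do not know whether the factor $\log U$ in the consistency of (c) is needed.

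Several ingredients come from earlier work. Section~\ref{sec:fill} gives each cluster of elements its own run of cells and restarts when half of the space is used, as in \cite{aamand,bertram}. It finds clusters by maintaining separated centers \cite{charikar,bertram}, but does so in a changing weighted average of the metrics. The weights follow the reweighting method of \cite{welzl,chazelle}, which is also familiar from online load balancing \cite{aspnes}. Section~\ref{sec:predictions} switches from predictions to a robust algorithm, as in \cite{bercea}. Its new element is a way to switch back, any number of times, after the robust algorithm has taken predicted cells. Section~\ref{sec:lower} combines the counting of elements next to empty cells \cite{aamand,abrahamsen} with the interval-halving adversary from online learning \cite{littlestone}.

\section{Online Metric TSP With Many Metrics}
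\label{sec:fill}

We call a pair of adjacent cells an \emph{edge}, and we say that an edge is \emph{completed} when the second of its cells is filled. The length of a list in a metric is the sum of the distances between its consecutive elements. By the triangle inequality, deleting elements never makes a list longer. Hence the optimum of any subset of the input is at most $\copt$, every distance is at most $\copt\le\hat c$, and every algorithm is $n$-robust.

This section gives a routine that fills a prescribed set of cells without predictions. It uses a guess $G>0$, and it either performs well relative to $G$ or proves that $\copt>G$. Section~\ref{sec:predictions} manages the guess.

\subsection{Defining the Algorithm}

\paragraph{Choosing colors.}
The routine $\textsc{Color}(N,q,G)$ receives at most $N$ elements, whose distances in all metrics are at most $G$, and gives each a color from $[q]$. Set
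\[
\lambda=\lceil N/L\rceil,\qquad \rho=3G/q,\qquad \beta=\max\{G,\lambda\rho\}.
\]
The routine keeps a weight $w_k$ for each metric, initially $1$, and we write $W=\sum_k w_k$. It divides its input into at most $L$ \emph{windows} of $\lambda$ consecutive elements, the last of which may be shorter. Each window starts with no \emph{centers}, while the weights carry over. An element $x$ is handled by the first rule that applies.
\begin{enumerate}[nosep]
\item If a center $y$ of the current window satisfies $\sum_k w_kd_k(x,y)\le\rho W$, then attach $x$ to one such $y$, give it the color of $y$, and multiply every $w_k$ by $1+d_k(x,y)/\beta$.
\item If the window has fewer than $q$ centers, make $x$ a center, attach it to itself, and give it a color not yet used in this window.
\item Otherwise, \emph{fail}.
\end{enumerate}

\paragraph{Choosing cells.}
A \emph{segment} is a designated interval of empty cells. An element placed in a segment always takes its leftmost cell. The segment then shrinks, and it disappears when no cells remain.

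The routine $\textsc{Fill}(a,G)$, for an integer $a\ge1$, operates on a \emph{workspace} of disjoint segments. It proceeds in rounds until the workspace is full. A round that starts with $u$ empty cells in the workspace handles the next $\lceil u/2\rceil$ elements. It colors them with a new instance of $\textsc{Color}(\lceil u/2\rceil,q,G)$, where
\[
q=\max\bigl\{1,\ \min\{a,\lfloor\sqrt{u/L}\rfloor\}\bigr\}.
\]
Each color \emph{holds} at most one segment, and no color holds one at the start of a round. An element is placed in the segment held by its color. If its color holds none, the color first \emph{acquires} one, as follows.
\begin{itemize}[nosep]
\item If some segment of the workspace is not held, the color takes one. Any rule may be used to choose it.
\item Otherwise, a longest segment of the workspace is \emph{split} into two parts whose lengths differ by at most one. Its holder keeps the left part, and the new color takes the right part.
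\end{itemize}
If \textsc{Color} fails on an element, \textsc{Fill} stops without placing it. The caller may also stop \textsc{Fill} between any two elements.

\subsection{Cost Analysis}

\begin{claim}
\label{claim:color}
If $\textsc{Color}(N,q,G)$ fails, then $\copt>G$. Moreover, if the elements of each color are listed in order of arrival, then in every metric the $q$ lists have total length $O(G(N/q+qL))$.
\end{claim}

\begin{proof}
The first rule multiplies $W$ by at most $1+\rho/\beta\le1+1/\lambda$. So $W$ grows by a factor of at most $e<3$ within a window, and $W\le Ke^L\le2^{3L}$ throughout.

Suppose that the routine fails on $x$. Let $W_0$ be the total weight at the start of the window, and consider $x$ together with the $q$ centers. For any two of these elements, the weighted sum of their distances exceeded $\rho W_0$ when the later one arrived. Weights never decrease, so it still does. In the metric $\bar d=\sum_k w_kd_k/W$ given by the current weights, these $q+1$ elements are therefore more than $\rho/3=G/q$ apart from each other. Every array containing them has $\bar d$-cost greater than $G$. Since $\bar d$ is a convex combination of the $d_k$, the optimal array has $\bar d$-cost at most $\copt$. Thus $\copt>G$.

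For the second statement, fix $k$ and let $\ell_k$ be the total $d_k$-distance from the colored elements to their centers. Since $1+z\ge2^z$ for $0\le z\le1$ and all distances are at most $\beta$, we have $2^{\ell_k/\beta}\le w_k\le2^{3L}$. Hence
\[
\ell_k\le3L\beta\le3LG+9G(N+L)/q.
\]
Two consecutive elements of one color that lie in the same window have the same center. By the triangle inequality, such pairs contribute at most $2\ell_k$ in total. There are at most $qL$ other consecutive pairs, and each contributes at most $G$.
\end{proof}

\begin{claim}
\label{claim:fill}
Suppose that $\textsc{Fill}(a,G)$ starts with $u_0$ cells in $s$ segments, and that when it stops, all distances between elements in the array are at most $G$. Then in every metric the edges that it completes have total cost
\[
O\bigl(G\,(s+u_0/a+\sqrt{u_0L})\bigr).
\]
\end{claim}

\begin{proof}
We first count the splits in a round with parameters $u$ and $q$. At a split, every segment is held by another color. So $q\ge2$, which implies $u\ge q^2$, and there are fewer than $q$ segments. More than $u/2$ cells are still empty. The segment being split therefore has length greater than $u/(2q)\ge1$, and the split is possible. Each part has at least a third of that length, which is more than $\sigma=u/(6q)$. Consider the sum of $\max\{0,|Q|/\sigma-1\}$ over all segments $Q$ of the workspace. It starts at no more than $6q$, never increases, and drops by $1$ at every split. Hence the round has at most $6q$ splits.

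The value of $u$ at least halves from one round to the next, and $q\le\sqrt u$. So the values of $q$ sum to $O(\sqrt{u_0})$ over all rounds. A color keeps an acquired segment until the segment disappears or the round stops. The number of acquisitions is thus at most $s$, plus the number of splits, plus $q$ for each round. This is $s+O(\sqrt{u_0})$.

Now let an element be placed in cell $j$. Unless it is the first element after an acquisition, cell $j-1$ contains the previous element of its color in this round. The edge between cells $j$ and $j+1$ can be completed by this placement only if the segment disappears. So, apart from two edges per acquisition, each of cost at most $G$, every completed edge joins consecutive elements of a list from Claim~\ref{claim:color}.

It remains to add up the lengths of these lists. In a round with $u\ge L$ we have $qL\le\sqrt{uL}$ and $u/q\le u/a+2\sqrt{uL}$, so Claim~\ref{claim:color} gives $O(G(u/a+\sqrt{uL}))$. In a round with $u<L$, the total length is at most $Gu\le G\sqrt{uL}$. Both bounds sum geometrically over the rounds.
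\end{proof}

\section{Many Metrics With Predictions}
\label{sec:predictions}

The analysis in \cite{olson} uses the fact that the optimal costs of the blocks sum to at most $\hat c$. This fails for many metrics, because each block may attain its maximum in a different metric. With threshold metrics, distinct keys and perfect predictions, every block of two or more cells has optimum $1$, and yet $\hat c=1$.

We instead alternate between following the predictions and running \textsc{Fill} across blocks. The difficulty is that $\copt$ is unknown. After \textsc{Fill} has taken many cells, the distances may grow so much that all earlier elements look like one point and the predictions are good again. We must then avoid scattering the new elements among the old ones. The algorithm ensures that the elements for which this would be expensive still fit into few segments.

\subsection{Defining the Algorithm}

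If $L>n$, then following the predictions meets the upper bound of Theorem~\ref{thm:main}. So assume $L\le n$ and set
\[
a=\bigl\lfloor\min\{\alpha,\sqrt{n/L}\}\bigr\rfloor,\qquad r=\lfloor n/a\rfloor .
\]
Then $1\le a\le\alpha$, $aL\le r$ and $r=O(n/\alpha+\sqrt{nL})$. Our goal is cost $O(M)$, where
\[
M=\min\{a\,\hat c,\ r\,\copt\}.
\]
Elements predicted into the last $n-ar<a$ cells are placed as predicted and otherwise ignored. Their edges cost at most $a\copt\le M$, and deleting them does not increase $M$. We may therefore assume that $n=ar$. Note that then $\sqrt{nL}\le r$.

\paragraph{Blocks and segments.}
Cut the array into blocks $B_1,\dots,B_r$ of $a$ cells. The empty cells are always partitioned into segments, which initially are the blocks. A segment is \emph{whole} if it is an entire block, and \emph{partial} otherwise. An index is \emph{unused} if it is not the prediction of an element already placed, so there are as many unused indices as empty cells. Every block is of exactly one of three kinds.
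\begin{itemize}[nosep]
\item It is \emph{touched} if some element already placed was predicted into it.
\item It is \emph{intact} if it is untouched and is a whole segment.
\item It is \emph{displaced} if it is untouched and is not a whole segment.
\end{itemize}
A touched block may still be a whole segment, since elements can be placed outside their predicted block. The algorithm also keeps a set $S$ of partial segments, initially empty, as a reserve for the displaced blocks. A segment leaves $S$ when it disappears.

\paragraph{Choosing the mode.}
Let $\Delta_t$ be the largest distance among $x_1,\dots,x_t$ in any metric. Let $\hat c_t$ be the largest length, over the $K$ metrics, of the list of these elements in predicted order. Both quantities are nondecreasing and can be computed online, and $\hat c_n=\hat c$. Starting with $G=0$, we handle $x_t$ as follows.
\begin{enumerate}[nosep]
\item If $\Delta_t>G$, set $G=2\Delta_t$.
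\item If $a\hat c_t\le rG$, place $x_t$ in \emph{following mode}.
\item Otherwise place $x_t$ in \emph{fallback mode} with guess $G$. If \textsc{Color} fails on $x_t$, double $G$ and return to step 2 instead.
\end{enumerate}
A \emph{stretch} is a maximal run of consecutive elements placed in following mode, or placed in fallback mode with the same guess. Each stretch starts the corresponding procedure below anew, on the current segments and the current set $S$. In step 3 we have $\hat c_t>0$, so $G\ge\Delta_t>0$. A new instance of \textsc{Color} cannot fail on its first element, so every element is placed.

\paragraph{Fallback mode.}
A fallback stretch has two stages, and it may end during either one.
\begin{description}[nosep]
\item[Stage 1.] Run $\textsc{Fill}(a,G)$ on the partial segments outside $S$ until they are full.
\item[Stage 2.] Run $\textsc{Fill}(a,G)$ on all remaining segments. Among the segments that are not held, a color prefers a partial one, then a touched whole block, and last an intact block. During this stage, $S$ is kept equal to the set of all partial segments.
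\end{description}

\paragraph{Following mode.}
Just before placing the first element of the stretch, we match the unused indices to the empty cells. Each index of an intact block is matched to its own cell. The other unused indices and empty cells are put in two lists of equal length, which are matched position by position.
\begin{itemize}[nosep]
\item The first list has the indices of the displaced blocks in increasing order, followed by the unused indices of the touched blocks in increasing order.
\item The second list has the empty cells, one segment after another. It starts with the touched whole blocks, continues with the segments of $S$, and ends with the other partial segments.
\end{itemize}
During the stretch, $x_t$ is placed in the segment to which $\hat i_t$ was matched. As always, it takes the leftmost cell of that segment. Each segment then has as many cells as it has unused indices matched to it, so there is always room.

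\subsection{Cost Analysis}

We use the following fact, with the convention $\diam(\emptyset)=0$. It holds because the diameter of a list is at most its length, and each consecutive pair of the list lies within at most one group and at most two unions of adjacent groups.

\begin{proposition}[Adapted from Bercea et al.~\cite{bercea}; see {\cite[Proposition 3.1]{olson}}]
\label{prop:groups}
Let a list of length $h$ in some metric be cut into consecutive, possibly empty, groups $Y_1,Y_2,\dots$. Then
\[
\sum_j\diam(Y_j)\le h\qquad\text{and}\qquad\sum_j\diam(Y_j\cup Y_{j+1})\le2h .
\]
\end{proposition}

The next claim shows that the disorder caused by fallback stretches does not accumulate.

\begin{claim}
\label{claim:invariant}
Initially and after every placement, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item There are at most $r+2a\le3r$ segments.
\item The set $S$ has at most $a$ segments, and at most $a$ blocks are displaced.
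\item If $T$ blocks are untouched, then the whole segments and the segments of $S$ together contain at least $aT$ cells.
\end{enumerate}
Moreover, each following stretch matches the indices of the displaced blocks into at most $2a$ segments.
\end{claim}

\begin{proof}
Statements (a)--(c) hold initially. We assume them at the start of a stretch and show that they hold throughout it.

\emph{Following mode.} By (c), the touched whole blocks and $S$ have enough cells for all indices of displaced blocks. Both lists begin with groups of exactly $a$ entries. So every displaced block is matched either onto one whole segment or entirely into $S$. With (b), this proves the last sentence of the claim.

No segment is created, $S$ gains no segment, and an intact block receives an element only when it becomes touched. This preserves (a) and (b). For (c), consider the blocks that are still untouched at some point of the stretch. Each one that was matched onto a whole segment has that segment to itself, so the segment is still whole. The indices of the others are unused and matched into $S$, so $S$ still has a cell for each of them.

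\emph{Stage 1.} The whole segments and $S$ do not change, and no block becomes untouched. This preserves (b) and (c). The number of segments grows only at a split, after which the workspace has at most $q\le a$ segments. Outside the workspace there are at most $r$ whole segments and at most $a$ segments of $S$. This gives (a).

\emph{Stage 2.} At the start, all partial segments belong to $S$, so there are at most $a$ of them. A held segment is partial, since it receives an element as soon as it is acquired. The number of partial segments can grow only when a color takes a whole segment or causes a split, and it then grows by at most one. In both cases every partial segment is held by another color, so there were at most $a-1$ of them. Hence $|S|\le a$ throughout, and (a) follows. Every empty cell lies in a whole segment or in $S$, and there are at least $aT$ unused indices, which gives (c).

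Finally, a block becomes displaced only when a color takes an intact block. Just before this happens, let there be $T_1$ intact and $T_2$ displaced blocks. By the order of preference, every whole segment is intact and there are at most $a-1$ partial segments. Comparing unused indices with empty cells gives
\[
a(T_1+T_2)\le aT_1+a(a-1).
\]
So $T_2\le a-1$, and at most $a$ blocks are displaced afterwards.
\end{proof}

\begin{claim}
\label{claim:follow}
Consider a following stretch that ends with $x_t$, and let $\Delta\ge0$ bound all distances among the elements placed before the stretch. In every metric, the edges completed during the stretch cost $O(a\hat c_t+r\Delta)$.
\end{claim}

\begin{proof}
Fix a metric $d$ and write $h=\hat c_t$. Any two of $x_1,\dots,x_t$ are within distance $h$. Call an element \emph{old} if it was placed before the stretch and \emph{new} if it was placed during it. Segments and the three kinds of blocks refer to the start of the stretch. Let $Y_j$ consist of the old and new elements predicted into $B_j$. Proposition~\ref{prop:groups} applies to these groups. We divide the completed edges into three types.

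\emph{Edges inside a segment.} These cost at most $a$ times the diameter of the new elements placed in that segment. For intact blocks these diameters sum to at most $h$. For the other segments, order their new elements by the positions of their predictions in the first list. The result is two subsequences of the predicted order, one after the other, so it has length at most $3h$. Each segment receives a consecutive group of it. By Proposition~\ref{prop:groups}, edges of this type cost at most $4ah$ in total.

\emph{Edges between two intact blocks.} These cost at most $\sum_j\diam(Y_j\cup Y_{j+1})\le2h$.

\emph{All other edges.} If there is no old element, then all blocks are intact and there are no such edges. So assume that $x_1$ is old. Each of these edges leaves a segment at one of its ends. By Claim~\ref{claim:invariant} there are at most $6r$ of them, and they involve a set $Z$ of at most $12r$ elements. Every new element of $Z$ lies at an end of its segment. By the triangle inequality, the edges cost at most $2\sum_{x\in Z}d(x,x_1)$. There are four cases for $x\in Z$.
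\begin{itemize}
\item If $x$ is old, then $d(x,x_1)\le\Delta$.
\item Suppose that $x$ is new and predicted into a touched block $B_j$. Then $Y_j$ contains an old element, so $d(x,x_1)\le\Delta+\diam(Y_j)$. Each block accounts for at most $a$ such elements, so the diameter terms sum to at most $ah$.
\item Suppose that $x$ is new and predicted into a displaced block. By Claim~\ref{claim:invariant}, it lies at an end of one of at most $2a$ segments. These elements contribute at most $4ah$.
\item Suppose that $x$ is new and predicted into an intact block $B_j$. Then $x$ lies in $B_j$, next to a block $B_{j'}$ that is not intact. For at most $2a$ such elements $B_{j'}$ is displaced, and they contribute at most $2ah$. Otherwise $B_{j'}$ is touched, and $d(x,x_1)\le\Delta+\diam(Y_j\cup Y_{j'})$. Each boundary between blocks occurs here at most once, so the diameter terms sum to at most $2h$.
\end{itemize}
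Altogether, $\sum_{x\in Z}d(x,x_1)\le12r\Delta+7ah+2h$, which proves the claim.
\end{proof}

\begin{claim}
\label{claim:total}
The final array has cost $O(M)$. In particular, the algorithm is $O(a)$-consistent and $O(r)$-robust.
\end{claim}

\begin{proof}
We always have $G\le2\copt$, because $\Delta_t\le\copt$ and because a failure implies $G<\copt$ by Claim~\ref{claim:color}. Every change at least doubles $G$. Since $\hat c_t$ is nondecreasing, the algorithm leaves fallback mode only when $G$ changes. The guesses $G_1,\dots,G_m$ of the successive fallback stretches therefore satisfy $G_{j+1}\ge2G_j$. If $m\ge1$, then $rG_m<a\hat c$ by the test in step 2, and also $rG_m\le2r\copt$. Hence
\[
\sum_{j=1}^m rG_j\le4M .
\]

Fix a metric. The $j$-th fallback stretch runs \textsc{Fill} at most twice, each time on at most $3r$ segments. By Claim~\ref{claim:fill}, it costs $O(G_j(r+n/a+\sqrt{nL}))=O(rG_j)$.

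Suppose that a following stretch ends with $x_t$ and comes directly before the $j$-th fallback stretch. Then $a\hat c_t\le rG_j$ and $\Delta_t\le G_j$, so it costs $O(rG_j)$ by Claim~\ref{claim:follow}.

Only a following stretch that ends with $x_n$ can remain. If there is one, then $a\hat c\le rG\le2r\copt$ for the final guess $G$, so $a\hat c\le2M$. Claim~\ref{claim:follow} applies with $\Delta=G_m$, or with $\Delta=0$ if $m=0$, and gives cost $O(M)$. Every edge is completed in exactly one stretch, so the total is $O(M)$.
\end{proof}

This proves the upper bound of Theorem~\ref{thm:main} with predictions. The number of arithmetic operations is polynomial in $n$ and $K$. Taking $\alpha=n$ and supplying the artificial predictions $\hat i_t=t$ gives a deterministic $O(\sqrt{nL})$-competitive algorithm without predictions, which we call $\textsc{Alg}_K$.

\section{Strong Consistency and Sorting on an Unknown Scale}
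\label{sec:blocks}

We now use the block scheme of \cite{olson}. For an integer $1\le m\le n$, cut the array into $\lceil n/m\rceil\le2n/m$ blocks of $m$ cells, of which the last may be shorter. Send each element to the block containing its prediction, and run a separate instance of $\textsc{Alg}_K$ in each block. Let $Y_j$ be the elements sent to the $j$-th block.

\subsection{Cost Analysis}

\begin{claim}
\label{claim:blocks}
This algorithm is strongly $(m+1)$-consistent and $O(n\sqrt{L/m})$-robust.
\end{claim}

\begin{proof}
Fix $d_k$. The edges inside the $j$-th block cost at most $(m-1)\diam(Y_j)$, and the edge to the next block costs at most $\diam(Y_j\cup Y_{j+1})$. Proposition~\ref{prop:groups} gives $c_k(A)\le(m+1)c_k(\hat A)$.

The optimum of $Y_j$ is at most $\copt$. So each block, together with the edge after it, costs $O(\sqrt{mL})\,\copt$ in every metric. Multiplying by $2n/m$ gives the robustness.
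\end{proof}

Taking $m=\lfloor\alpha\rfloor$ and recalling that every algorithm is $n$-robust, we obtain the upper bound of Theorem~\ref{thm:strong}.

\begin{proof}[Proof of Theorem~\ref{thm:sorting}(a) and (c)]
For $k\in[U-1]$, let $d_k(x,y)=1$ if exactly one of $x,y$ is at most $k$, and let $d_k(x,y)=0$ otherwise. Then $L=O(\log U)$, and sorted order shows that $\copt\le1$. The cost of any array $A$ under a scale $f$ is
\begin{equation}
\label{eq:scale}
\sum_{k=\min X}^{\max X-1}\bigl(f(k+1)-f(k)\bigr)\,c_k(A).
\end{equation}
The coefficients are nonnegative, and their sum $f(\max X)-f(\min X)$ is the optimal cost under $f$. The algorithm $\textsc{Alg}_{U-1}$ ensures $c_k(A)=O(\sqrt{n\log U})$ for all $k$, which proves (a).

For (c), use blocks of width $m=\lfloor(n/r)^2\log U\rfloor$, which lies between $1$ and $n$. Claim~\ref{claim:blocks} gives $c_k(A)=O(r)$ for all $k$. In the metric $d_k$, the diameter of $Y_j$ is $0$ or $1$. The edges inside the $j$-th block cost nothing in the first case and $O(\sqrt{m\log U})$ in the second. By Proposition~\ref{prop:groups},
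\[
c_k(A)\le O\bigl(\sqrt{m\log U}\bigr)\,c_k(\hat A)\le O\Bigl(\frac nr\log U\Bigr)c_k(\hat A).
\]
Substituting these two bounds into \eqref{eq:scale} gives robustness and consistency under $f$.
\end{proof}

These algorithms need not store $U-1$ weights. All thresholds between two consecutive keys seen so far have behaved identically, so they can be handled as one group.

\section{Lower Bounds}
\label{sec:lower}

All of our new lower bounds come from one input distribution. The keys are drawn from an interval that is halved at random times. An element with an empty cell beside it can wait for a close key, but while it waits, the interval may move away from it for good. We may assume that $n$ exceeds a large constant, since no algorithm has robustness below $1$.

\subsection{Defining the Input}

Fix a real $\alpha\ge1$ and an integer $1\le P\le n$. Set $g=\lceil\sqrt{\alpha/P}\rceil$ and $p=P/(8n)$. The predictions form a uniformly random permutation, independent of everything else. Start with $J_0=[0,1)$, and at step $t$ do the following.
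\begin{enumerate}[nosep]
\item If fewer than $P$ halvings have occurred, then with probability $p$ \emph{halve} the interval by letting $J_t$ be a uniformly random one of the two half-open halves of $J_{t-1}$. In all other cases, let $J_t=J_{t-1}$.
\item Draw $x_t$ uniformly from the $g$ points of $J_t$ at relative positions $\frac14+\frac{2s-1}{4g}$, for $s=1,\dots,g$.
\end{enumerate}
These $g$ points lie in the middle half of $J_t$ and are spaced $|J_t|/(2g)$ apart. After the last step, draw a threshold $\theta$ uniformly from $J_n$.

Let $\chi(\theta)$ be the number of edges of the final array whose keys lie on opposite sides of $\theta$. Let $I$ be the sum, over all edges, of the absolute difference between the predictions of the two elements.

\subsection{Cost Analysis}

\begin{claim}
\label{claim:race}
If a possibly randomized algorithm has $\E[I]\le\alpha n$ on this distribution, then
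\[
\E[\chi(\theta)]=\Omega\bigl(n\min\{1,\sqrt{P/\alpha}\}\bigr).
\]
\end{claim}

\begin{proof}
Write $R=\E[\chi(\theta)]$. Suppose that an edge $e$ is completed at step $t$ and that its earlier key is $y$. Let $z_e$ be the fraction of $J_t$ lying between $y$ and $x_t$. Conditioned on everything up to and including the placement of $x_t$, the threshold is uniform on $J_t$, since every later halving chooses a uniformly random half. Therefore
\[
R=\E\sum_e z_e .
\]
If $y\in J_t$, then $z_e=|x_t-y|/|J_t|$. If $y\notin J_t$, then $z_e\ge1/4$.

Call an edge \emph{live} at the start of step $t$ if exactly one of its cells is filled, the key in that cell lies in $J_{t-1}$, and fewer than $P$ halvings have occurred. Let $N_t$ be the number of live edges. Given the past, the key of a live edge falls outside $J_t$ with probability $p/2$. The intervals are nested, so this happens at most once to each edge, and it forces $z_e\ge1/4$ when the edge is completed. Since all cells are eventually filled, we obtain $\frac p2\sum_t\E[N_t]\le4R$. That is,
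\begin{equation}
\label{eq:live}
\sum_t\E[N_t]\le64Rn/P .
\end{equation}

Each edge $e$, with completion step $t$, belongs to at least one of five classes.
\begin{enumerate}[label=(\roman*)]
\item We have $t>7n/8$. There are at most $n/4+2$ such edges.
\item All $P$ halvings occurred before step $t$. By Markov's inequality, the process reaches $P$ halvings with probability at most $np/P=1/8$. So the expected number of these edges is at most $n/8$.
\item The two predictions differ by more than $8\alpha$. Since $\E[I]\le\alpha n$, the expected number of these edges is at most $n/8$.
\item We have $z_e\ge1/(4g)$. The expected number of these edges is at most $4gR$.
\item None of the above holds.
\end{enumerate}
An edge of class (v) is live at the start of a step $t\le7n/8$. At that step, $x_t$ is at distance less than $|J_t|/(4g)$ from its earlier key, and $\hat i_t$ is within $8\alpha$ of its earlier prediction. Fix a live edge, and condition on the past and on $J_t$. At most one of the $g$ possible keys meets the first requirement. At most $16\alpha$ of the at least $n/8$ unused indices meet the second. The key and the prediction are independent, so both requirements hold with probability at most $128\alpha/(gn)$. By \eqref{eq:live} and $\alpha/P\le g^2$, the expected size of class (v) is at most
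\[
\frac{128\alpha}{gn}\cdot\frac{64Rn}{P}\le2^{13}gR .
\]
Adding the classes gives $n-1\le n/2+2+(4+2^{13})gR$. Thus $R=\Omega(n/g)$, and $g\le2\max\{1,\sqrt{\alpha/P}\}$.
\end{proof}

To turn the random threshold into few metrics, let $K'=2^{P-1}$. For $k\in[K']$ define the \emph{ramp metric}
\[
d_k(x,y)=|f_k(x)-f_k(y)|,\qquad f_k(x)=\min\{1,\max\{0,K'x-k+1\}\}.
\]
Sorted order has cost at most $1$ in every ramp metric. For $P=1$, the only ramp metric is the usual distance on $[0,1]$.

\begin{claim}
\label{claim:ramps}
With the $2^{P-1}$ ramp metrics, every algorithm has $\E[c(A)]\ge\E[\chi(\theta)]/2$.
\end{claim}

\begin{proof}
We have $c_k(A)=K'\int_{(k-1)/K'}^{k/K'}\chi(v)\,dv$. Let $H$ be the dyadic interval of length $2^{-P}$ containing $\theta$. Since $J_n$ is a union of such intervals, $\theta$ is uniform on $H$ given $H$ and the final array. The conditional expectation of $\chi(\theta)$ is thus $2K'\int_H\chi(v)\,dv$. This is at most $2c_k(A)$ for the index $k$ whose interval of integration contains $H$.
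\end{proof}

The term $n/\alpha$ in Theorem~\ref{thm:main} is the known bound for one metric. We include a short derivation to keep the proof self-contained.

\begin{proposition}[Adapted from Bercea et al.~\cite{bercea}]
\label{prop:one}
Every $\alpha$-consistent and $r$-robust algorithm for online sorting, even a randomized one, has $\alpha r=\Omega(n)$.
\end{proposition}

\begin{proof}
Take a uniformly random permutation of predictions and set $x_t=\hat i_t/n$. Then $\hat c<1$, so $\E[I]\le\alpha n$. Let $N_t$ count the edges with exactly one filled cell before step $t$. If the keys from step $t$ onward were replaced by $2$, the cost would be at least $N_t$ and the optimum at most $2$. Hence $\E[N_t]\le2r$. Classes (i) and (iii) above contain at most $3n/8+2$ edges in expectation. The expected number of other edges is at most $\sum_t\E[N_t]\cdot128\alpha/n\le256\alpha r$. So $n-1\le3n/8+2+256\alpha r$.
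\end{proof}

In the remaining proofs, a family of fewer than $K$ metrics is padded by repeating one of them.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $P=\min\{n,1+\lfloor\log K\rfloor\}$. Then $2^{P-1}\le K$ and $P\ge\min\{n,L/2\}$. Every array satisfies $I\le n^2$, so Claim~\ref{claim:race} applies to every algorithm when the parameter $\alpha$ of the distribution is set to $n$. Since $\copt\le1$, Claim~\ref{claim:ramps} shows that the robustness is $\Omega(\sqrt{nP})=\Omega(\min\{n,\sqrt{nL}\})$. This includes algorithms that ignore the predictions. An $\alpha$-consistent algorithm also has robustness $\Omega(n/\alpha)$ by Proposition~\ref{prop:one}. The larger of the two bounds gives the theorem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:strong}]
Let $P=\min\{n,1+\lfloor\log(K-1)\rfloor\}$. Then $2^{P-1}\le K-1$ and $P\ge\min\{n,L/2\}$. Let the $t$-th element be the pair $(x_t,\hat i_t)$, with prediction $\hat i_t$. Use the ramp metrics on the first coordinate, together with
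\[
d_0\bigl((x,i),(y,j)\bigr)=|i-j|/n^2 .
\]
Every array has $d_0$-cost $I/n^2\le1$, so sorting by the first coordinate shows that $\copt\le1$. The predicted array has $d_0$-cost $(n-1)/n^2$. Strong $\alpha$-consistency therefore implies $\E[I]\le\alpha n$, and Claims~\ref{claim:race} and~\ref{claim:ramps} give the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sorting}(b)]
Use the distribution with $\alpha=n$ and $P=\min\{n,\lfloor\frac14\log U\rfloor\}$. All keys lie in $(0,1)$ and are multiples of $1/(4g2^P)$. Since $U\ge n$ is large, $4g2^P\le8\sqrt n\,U^{1/4}\le U$. Multiplying by $4g2^P$ thus puts the keys in $[U]$. By Claim~\ref{claim:race} and averaging, there are a fixed input and a fixed threshold, not equal to any key, for which the expected number of separated edges is $\Omega(\sqrt{nP})$. Let $f$ be $0$ below this threshold and $1$ above it. The optimal cost under $f$ is $1$, and the result follows.
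\end{proof}

\begin{corollary}
\label{cor:displacement}
Let $K\ge1$. Suppose that on every input, the average distance between the cell of an element and its predicted cell is at most $D$ in expectation. Then the algorithm has robustness $\Omega(n\min\{1,\sqrt{L/(D+1)}\})$. For ordinary online sorting, it has robustness $\Omega(n/\sqrt{D+1})$.
\end{corollary}

\begin{proof}
The predictions of two adjacent elements differ by at most $1$ plus the distances of the two elements from their predicted cells. So $\E[I]\le(1+2D)n$. Apply Claims~\ref{claim:race} and~\ref{claim:ramps} with $\alpha=1+2D$ and $P=\min\{n,1+\lfloor\log K\rfloor\}$. For $K=1$, the input is an ordinary sorting instance.
\end{proof}

In particular, an $O(r)$-robust sorting algorithm that keeps every element in its predicted block needs blocks of maximum width $\Omega((n/r)^2)$, whatever it does inside them. This is the width used in \cite{olson}.

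\section{Closing Remarks}
\label{sec:conclusion}

We determined, up to constant factors, the competitive ratio and two consistency--robustness trade-offs for filling $n$ cells online when the cost is the largest among $K$ metrics. As long as $\log K\le r^2/n$ and $\sqrt n\le r\le n$, consistency $O(n/r)$ and robustness $O(r)$ can be achieved without knowing the optimal cost or which metric will determine the cost.

Two questions remain. For sorting on an unknown scale with predictions, Theorem~\ref{thm:sorting}(c) and Proposition~\ref{prop:one} leave a gap of a factor $\log U$ in the consistency. The lower bound of Theorem~\ref{thm:strong} does not close it, because the metric $d_0$ is not a rescaling of the keys. Also, we have combined the $K$ costs only through their maximum. Is there an $O(\sqrt n\,\mathrm{polylog}\,K)$-competitive algorithm for every monotone norm of $(c_1(A),\dots,c_K(A))$?

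\end{document}
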